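# Smooth Marginal Contrasts for Post-Nonlinear Mixtures Require Entropy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear mixtures of independent sources can be separated with many criteria, and a few cumulants per channel are usually enough. For post-nonlinear mixtures, Taleb and Jutten used Shannon entropy. We ask whether anything else would do. Consider a square mixture whose matrix is regular and has no zero entry, a nonparametric nonlinear stage, and sources with smooth positive densities and power-law tails of any fixed, sufficiently high order. Let the criterion be any function of finitely many smooth statistics of individual channels and finitely many cross-moments. We prove that, for an open dense set of source densities, either the statistics of some output (moments included) locally determine its entropy, or the criterion takes exactly its separating value on nonseparating families of arbitrarily large dimension. The proof rests on a classification: a smooth criterion of this kind that is stationary at separation for an open set of sources is, to first order, a combination of $n$ explicit entropy differences. For a single mixture, under an exponential moment condition, we also show that the estimating equations of Taleb and Jutten hold at separation only with the exact score functions, except for an explicit null set of matrices.**

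***Index Terms*—Contrast functions, cumulants, entropy, post-nonlinear mixtures, score functions, source separation.**

## I. Introduction

In a post-nonlinear (PNL) mixture, $n$ independent sources are mixed by a matrix, and each sensor then applies an unknown invertible distortion. Taleb and Jutten [17] invert such a system by minimizing the mutual information of the outputs. Their criterion is practical because it involves only one-dimensional distributions, and it extracts a single number from each of them, namely its entropy.

For linear mixtures, entropy is one choice among many. One may use cumulants [7], superadditive functionals [13], or Wasserstein distances to the Gaussian law [9], [11]. Moreover, the likelihood equations remain unbiased, up to scale, when the scores of centered sources are replaced by wrong ones [4], [14].

For PNL models, the theory has mostly concerned identifiability from the full distribution [1], [12], [18]. The choice of criterion has been examined case by case. Taleb and Jutten [17, Sec. V] obtained poor results with a Gram–Charlier expansion, and remarked that approximate scores generally violate their estimating equations. Achard *et al.* [3] showed that the marginal entropy criterion is biased when it is estimated with a fixed kernel bandwidth. Pham *et al.* [15] showed that Rényi entropies can fail even for linear mixtures. These works leave open the possibility that some better statistic could replace entropy.

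In this paper, we exclude this possibility for all finite lists of smooth marginal statistics at once, even when they are supplemented by cross-cumulants up to any fixed order. We restrict the study to square mixing matrices without zero entries and to exact, infinite-sample statistics. The result holds for generic sources in a class of smooth densities with power-law tails.

Section II defines the model and the statistics. Section III classifies the unbiased criteria, and Section IV deduces the necessity of entropy. Section V treats approximate scores for a single light-tailed mixture. The proofs are in the Appendix.

## II. Mixtures and Statistics

### A. Results for Linear Mixtures

Let $\boldsymbol y=\boldsymbol C\boldsymbol s$ with $|\det\boldsymbol C|=1$, where the sources have unit variance and at most one has zero kurtosis. Suppose that each $y_l$ has the same variance and kurtosis as $s_l$. Then $\boldsymbol C$ is orthogonal by Hadamard's inequality, and it is a signed permutation by Comon's theorem [7]. Two cumulants per output thus certify separation. We look for an analog in the PNL case.

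### B. The PNL Model

The mixture and the separation structure are

$$\boldsymbol x=\boldsymbol A\boldsymbol s,\qquad e_j=f_j(x_j),\qquad z_j=g_j(e_j),\qquad \boldsymbol y=\boldsymbol B\boldsymbol z. \tag{1}$$

Throughout, $n\ge2$, the sources are independent, each $f_j$ is a diffeomorphism onto an interval, and $\boldsymbol A$ is regular with no zero entry.

We give the criterion an easy task. The linear stage is already exact, $\boldsymbol B=\boldsymbol A^{-1}$, and the nonlinear stage is exact outside a bounded range:

$$z_j=x_j+\eta_j(x_j),\qquad \eta_j\in C_c^\infty(\mathbb R),\quad \eta_j'>-1. \tag{2}$$

We call $\boldsymbol\eta$ the *residual distortion*. The criterion only has to recognize $\boldsymbol\eta=0$. The mutual information does this through the formula

$$I(\boldsymbol y)=\sum_lH(y_l)-\sum_jH(z_j)-\log|\det\boldsymbol B|+I(\boldsymbol e), \tag{3}$$

where $H$ is the entropy. The Jacobian term $E[\log|g_j'(e_j)|]$ of [17] equals $H(z_j)-H(e_j)$.

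### C. Source Densities

Fix a moment order $K\ge2$ and any $\nu>K+1$. Let $\mathcal E$ be the Fréchet space of smooth real functions for which all the norms

$$\|u\|_k=\max_{0\le i\le k}\ \sup_x\,(1+|x|)^\nu|u^{(i)}(x)|$$

are finite. Let

$$\mathcal P=\Big\{p\in\mathcal E:\ \textstyle\int p=1,\ \inf_x(1+|x|)^\nu p(x)>0\Big\}.$$

This is an open subset of the hyperplane $\int p=1$, and it is stable under dilation and convolution. We write $\boldsymbol p=(p_1,\dots,p_n)\in\mathcal P^n$ for the source densities, $r_j$ for the density of $x_j$, and $\psi_p=p'/p$ for the score of $p$.

The map $\boldsymbol s\mapsto\boldsymbol y$ and its inverse differ from the identity by functions that are bounded together with all their derivatives. Hence the densities of $y_l$ and $z_j$ belong to $\mathcal P$. By differentiation under the integral sign, they depend smoothly on $\boldsymbol\eta$ in any finite-dimensional space of distortions.

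*Lemma 1:* If $\boldsymbol p\in\mathcal P^n$ and $\boldsymbol\eta\ne0$, the outputs are not mutually independent. ■

### D. Marginal Statistics

A map defined on $\mathcal P$ is *smooth* if all its iterated directional derivatives exist and are jointly continuous. A *smooth statistic* is a smooth map $T:\mathcal P\to\mathbb R^d$ whose differential has the form

$$DT(p)[U']=-\int\xi(x)U(x)\,dx \qquad (U'\in\mathcal E,\ U(\pm\infty)=0), \tag{4}$$

where $\xi$ depends on $p$ and $\int(1+|x|)\,|\xi|\,p<\infty$.

We call $\xi$ the *gradient* of $T$. It is the derivative of the influence function, and it is the nonlinearity that appears in a learning rule. Replacing $X$ by $X+\epsilon v(X)$ changes $T$ by $\epsilon E[\xi(X)v(X)]+o(\epsilon)$. Examples are:

- the entropy, for which $\xi=-\psi_p$ [17, Lemma 2];
- expectations $E[G(X)]$ with $G\in C^1$ and $G'=O(|x|^{K-1})$;
- cumulants of order at most $K$, and L-moments;
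- Rényi entropies of order greater than $2/\nu$;
- the Fisher information, and the entropy after Gaussian smoothing.

Choose a smooth statistic $T_l$ for each $y_l$ and a smooth statistic $S_j$ for each $z_j$. By enlarging them, we assume that each contains the moments of orders $1,\dots,K$. Their gradients at $p_l$ and $r_j$ are denoted by $\xi_l$ and $\zeta_j$. The *record* is the finite list

$$\mathcal R(\boldsymbol\eta)=\big(T_l(y_l)_{\,l\le n},\ S_j(z_j)_{\,j\le n},\ \text{joint moments of }\boldsymbol y\text{ of order}\le K\big). \tag{5}$$

The record *certifies separation* at $\boldsymbol p$ if $\mathcal R(\boldsymbol\eta)=\mathcal R(0)$ implies $\boldsymbol\eta=0$. This is necessary for any function of the record to be a contrast, that is, to have its unique minimum at $\boldsymbol\eta=0$. By (3) and Lemma 1, a record containing the $2n$ entropies always certifies separation.

## III. Unbiased Criteria

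### A. Estimating Equations

Some joint moments are combinations of marginal ones. For each $k\le K$, choose a complement of the span of the powers $y_l^k$ and $(\boldsymbol A\boldsymbol y)_j^k$ in the homogeneous polynomials of degree $k$. Let $\mathcal V$ be the sum of these complements. To first order, a smooth function of the record has the form

$$\sum_l\alpha_l\cdot T_l(y_l)-\sum_j\beta_j\cdot S_j(z_j)+E[\Pi(\boldsymbol y)],\qquad \Pi\in\mathcal V. \tag{6}$$

The *weights* $(\alpha,\beta,\Pi)$ come from its partial derivatives at $\mathcal R(0)$, so they depend smoothly on $\boldsymbol p$.

Weights are *unbiased* at $\boldsymbol p$ if (6) is stationary at $\boldsymbol\eta=0$. Put $\Pi_j=\sum_lb_{lj}\partial_l\Pi$. By (4), unbiasedness means that

$$E\Big[\sum_lb_{lj}\,\alpha_l\cdot\xi_l(s_l)+\Pi_j(\boldsymbol s)\ \Big|\ x_j\Big]=\beta_j\cdot\zeta_j(x_j),\qquad j=1,\dots,n. \tag{7}$$

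The classical identity $E[\psi_{p_l}(s_l)\mid x_j]=a_{jl}\psi_{r_j}(x_j)$ [5] provides $n$ solutions. It shows that each of the criteria

$$\mathcal C_l=H(y_l)-\sum_j\gamma_{jl}H(z_j),\qquad \gamma_{jl}=a_{jl}b_{lj}, \tag{8}$$

is stationary at separation. The matrix $(\gamma_{jl})$ is Bristol's relative gain array [6]. Its rows and columns sum to one, so $\sum_l\mathcal C_l$ is the mutual information up to a constant.

### B. Classification

*Theorem 1:* Let $(\alpha,\beta,\Pi)$ be weights that depend smoothly on $\boldsymbol p$ in an open set $\mathcal O\subset\mathcal P^n$ and are unbiased at every point of $\mathcal O$. Then, at every point of $\mathcal O$, we have $\Pi=0$ and

$$\begin{aligned}\alpha_l\cdot\xi_l(x)&=-\lambda_l\psi_{p_l}(x)+\mu_l+\kappa_lx,\\ \beta_j\cdot\zeta_j(x)&=-\Big(\sum_l\gamma_{jl}\lambda_l\Big)\psi_{r_j}(x)+\mu_j'+\kappa_j'x\end{aligned} \tag{9}$$

almost everywhere. The coefficients are real and satisfy

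$$\sum_l\big(\mu_ly_l+\tfrac12\kappa_ly_l^2\big)=\sum_j\big(\mu_j'z_j+\tfrac12\kappa_j'z_j^2\big)\quad\text{whenever }\boldsymbol z=\boldsymbol A\boldsymbol y. \tag{10}$$

■

By (10), the moment terms cancel identically. To first order, the criterion is therefore $\sum_l\lambda_l\mathcal C_l$. Nothing is assumed about how the gradients depend on the densities, and this dependence may be nonlocal.

The proof uses sources whose characteristic functions have compact support. Perturbing them at high frequency turns (7) into a Leibniz rule. This forces the linearization of each gradient to act there as a first-order differential operator in the frequency variable. The symmetry of second derivatives then determines the gradient.

## IV. Necessity of Entropy

### A. Main Result

Theorem 1 alone does not rule out criteria whose weights vanish at separation, such as sums of squared cross-cumulants. The next theorem makes no assumption on how the statistics are combined.

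*Theorem 2:* For every record (5), there is an open dense set $\mathcal G\subset\mathcal P^n$ such that, at each $\boldsymbol p\in\mathcal G$, at least one of the following holds.

- (a) For some $l$, the entropy is a smooth function of $T_l$ on a neighborhood of $p_l$.
- (b) There are manifolds of residual distortions, of arbitrarily large finite dimension and containing $0$, on which the record is constant. Each of their nonzero points gives dependent outputs. ■

In case (b), no function of the record is a contrast, even one designed with full knowledge of $\boldsymbol A$ and $\boldsymbol p$. The statistics $S_j$ do not appear in (a), so the exact Jacobian term cannot compensate for an approximate output entropy.

*Corollary 1:* If a record certifies separation for a dense set of $\boldsymbol p\in\mathcal P^n$, then, for some $l$, the entropy is locally a function of $T_l$ on an open dense subset of $\mathcal P$. ■

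*Corollary 2:* If every $T_l$ consists of expectations and of Rényi entropies of orders different from one, as listed in Section II-D, then (b) holds on an open dense subset of $\mathcal P^n$. ■

Corollary 2 covers cumulant approximations of entropy of any fixed order. It also covers cross-cumulant criteria, likelihoods built on a fixed smooth source model with a score of growth $O(|x|^{K-1})$, and all finite combinations of these.

### B. Sharpness

Corollary 1 requires the entropy of only one output. This cannot be improved in general.

*Lemma 2:* Suppose that, for some $l$, $\gamma_{jl}>0$ for all $j$. Then, for every $\boldsymbol p\in\mathcal P^n$, the criterion $\mathcal C_l$ has its unique minimum at $\boldsymbol\eta=0$. ■

The assumption holds for every $l$ when $\boldsymbol A$ is orthogonal. The proof uses concavity of the logarithm as in Rioul's proof of the entropy power inequality [16].

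The restriction on joint statistics is also needed. Quadratic dependence [2] is a single functional of the joint law that vanishes exactly at independence.

## V. Approximate Score Functions

The algorithms of [17] insert estimated scores $\varphi_l$ into the gradient of (3). For an unrestricted nonlinear stage, exact separation is an equilibrium of this stage if and only if

$$E\Big[\eta(x_j)\sum_lb_{lj}\varphi_l(s_l)+\eta'(x_j)\Big]=0\qquad\text{for all }j\text{ and all }\eta\in C_c^\infty(\mathbb R). \tag{11}$$

This is equation (58) of [17]. It can be solved for a single mixture, with no genericity assumption on the sources. In this section, the source laws need not belong to $\mathcal P$. Define

$$\boldsymbol\Gamma_k=\big(a_{jl}^{\,k}\,b_{lj}\big)_{j,l},\qquad k=0,1,2,\dots$$

*Theorem 3:*

1) Suppose that $\boldsymbol\Gamma_k$ is regular for all $k\ge1$, and that $E[(1+|\varphi_l(s_l)|)e^{c|s_l|}]<\infty$ for some $c>0$ and all $l$. Then (11) holds if and only if each source has an absolutely continuous density on $\mathbb R$ with $p_l'=\varphi_lp_l$.

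2) Suppose that $\boldsymbol\Gamma_k\boldsymbol w=0$ for some $k\ge1$, and that the source densities are smooth and positive with integrable derivatives. Then (11) holds with $\varphi_l=\psi_{p_l}+w_l\,p_l^{(k)}/p_l$. ■

The passage from a regression identity to a dilation equation, used in the proof, is classical [10].

Each $\det\boldsymbol\Gamma_k$ is a rational function of $\boldsymbol A$ that equals one at the identity. Part 1) therefore applies to almost every matrix. For two sources,

$$\det\boldsymbol\Gamma_k=\frac{(a_{11}a_{22})^{k+1}-(a_{12}a_{21})^{k+1}}{(\det\boldsymbol A)^2}, \tag{12}$$

so the only exception is $a_{11}a_{22}+a_{12}a_{21}=0$.

In the experiment of [17], $a_{11}a_{22}=-0.9389$ and $a_{12}a_{21}=0.9016$. Both sources are bounded, and one is uniform, so its density is not absolutely continuous on $\mathbb R$. Hence no pair of bounded functions $\varphi_l$ satisfies (11) for that mixture. This says nothing about the size of the bias, which may be small.

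## VI. Conclusion

For PNL mixtures with a regular matrix without zero entries and generic sources in $\mathcal P$, finitely many smooth marginal statistics and cross-moments can certify separation only if they locally determine the entropy of an output. For almost every matrix, and under an exponential moment condition, the usual estimating equations also require the exact scores.

Within these settings, an exact method that avoids entropy must leave the class studied here. It may use a growing number of statistics, a functional of the joint law, or a parametric model of the sensors. We have not treated nonsmooth statistics such as the range, sparse mixing matrices, or the extension of Theorem 2 to light-tailed sources.

## Appendix

*Proof of Lemma 1:* Let every $\eta_j$ be supported in $[-R,R]$. The bijection $\boldsymbol s\mapsto\boldsymbol y$ is the identity on the open set where all $|(\boldsymbol A\boldsymbol s)_j|>R$. On this set, the density of $\boldsymbol y$ is $\prod_lp_l(y_l)$. The set projects onto each whole coordinate axis, since another coordinate can be taken arbitrarily large.

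If the outputs were independent, $y_l$ would thus have the score $\psi_{p_l}$ everywhere, and $\boldsymbol y$ would have the law of $\boldsymbol s$. Then $z_j$ would have the law of $x_j$. An increasing bijection that preserves a law with positive density is the identity, so $\boldsymbol\eta=0$.

*Proof of Theorem 1:* Write $\hat u(t)=\int e^{itx}u(x)\,dx$ and $m_l=\alpha_l\cdot\widehat{\xi_lp_l}$. Taking Fourier transforms, (7) is equivalent to

$$\sum_lb_{lj}m_l(a_{jl}t)\prod_{k\ne l}\hat p_k(a_{jk}t)+\Pi_j\big[\hat p_1(a_{j1}\,\cdot),\dots,\hat p_n(a_{jn}\,\cdot)\big](t)=\beta_j\cdot\widehat{\zeta_jr_j}(t) \tag{13}$$

for all $j$ and $t$. Here $\Pi_j[v_1,\dots,v_n]$ is obtained from $\Pi_j$ by replacing each monomial $\prod_l y_l^{k_l}$ by $\prod_l(ia_{jl})^{-k_l}v_l^{(k_l)}$.

We extend differentials complex-linearly. For fixed $t$, all terms of (13) are smooth in $\boldsymbol p$, because (4) gives

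$$\widehat{\xi p}(t)=DT(p)[Y_t],\qquad Y_t=-(e^{itx}p)'. \tag{14}$$

Call $p\in\mathcal P$ *special* if $\hat p$ has compact support, equals a nonzero constant on some open interval $J_0$, and equals a nonzero multiple of $e^t$ on some open interval $J_1$. Special densities are dense. Indeed, convolution with a band-limited Schwartz approximate identity converges in $\mathcal E$, and two small Hermitian bumps can then be added outside the band. In Steps 1–4, all the $p_l$ are special.

*Step 1: High-frequency perturbations.* Let $N_lu$ be the derivative of $m_l$ when $p_l$ alone moves in the direction $u$, the weights moving with it.

Fix $j$, and take $L>0$ such that all the $\hat p_l(a_{jl}t)$ vanish for $|t|\ge L$. For complex $v\in C_c^\infty(L,\infty)$, let $u_l^v$ be the real Schwartz function with $\widehat{u_l^v}(a_{jl}t)=v(t)$ for $t\ge0$. Replace each $p_l$ by $p_l+\epsilon_lu_l^{v_l}$. For $t\ge0$, this changes $\hat r_j$ by exactly $\epsilon_1\cdots\epsilon_n\,v_1\cdots v_n$.

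Let $W$ be the span of the components of $\widehat{\zeta_jr_j}$, restricted to $(L,\infty)$. Since $W$ has finite dimension, there is $L_1>L$ such that no nonzero element of $W$ vanishes on $(L,L_1]$. From now on, the $v_l$ are supported in $(L_1,\infty)$.

First set $\epsilon_l=0$ in (13), for $t>L$, and differentiate once in each other $\epsilon_k$ at zero. This gives

$$b_{lj}m_l(a_{jl}\,\cdot)\prod_{k\ne l}v_k\in W.$$

This function vanishes on $(L,L_1]$, so it is zero. Choosing $j$ with $b_{lj}\ne0$ and using Hermitian symmetry, we conclude that *$m_l$ has compact support*.

Next, differentiate (13) once in every $\epsilon_l$ at zero. The left side becomes

$$\Sigma(t)=\sum_lb_{lj}\,(N_lu_l^{v_l})(a_{jl}t)\prod_{k\ne l}v_k(t)+\Pi_j[v_1,\dots,v_n](t). \tag{15}$$

The right side becomes an element of $W$ plus a function determined by $v_1\cdots v_n$. Since $\Sigma$ vanishes on $(L,L_1]$, it follows that *$\Sigma$ depends only on the product $v_1\cdots v_n$*.

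*Step 2: Cross-moments.* Fix $t>L_1$ and a real $\chi\in C_c^\infty(L_1,\infty)$ equal to one near $t$. For $\boldsymbol\sigma\in\mathbb R^n$, take $v_l(\tau)=\chi(\tau)e^{ia_{jl}\sigma_l(\tau-t)}$. Step 1 gives functions $G_l$ and $G$ such that

$$\Pi_j(\boldsymbol\sigma)+\sum_lG_l(\sigma_l)=G\big((\boldsymbol A\boldsymbol\sigma)_j\big).$$

For $k\ne l$, take a difference in $\sigma_k$ with step $h/a_{jk}$ and a difference in $\sigma_l$ with step $h/a_{jl}$. Divide by $h^2$ and let $h\to0$. We get

$$\partial_k\partial_l\Pi_j(\boldsymbol\sigma)=a_{jk}a_{jl}\,q_j'''\big((\boldsymbol A\boldsymbol\sigma)_j\big),$$

where $q_j$ is a polynomial of degree at most $K$ that does not depend on $(k,l)$.

Put $\Pi^*=\Pi-\sum_jq_j((\boldsymbol A\boldsymbol\sigma)_j)$. For $k\ne l$, the polynomial $\partial_k\partial_l\Pi^*$ has zero derivative along every column of $\boldsymbol B$, so it is constant. The homogeneous parts of $\Pi^*$ of degree at least three are thus sums of pure powers. By the definition of $\mathcal V$, $\Pi$ is a quadratic form. Write $\Pi_j(\boldsymbol\sigma)=\sum_l\pi_{jl}\sigma_l$.

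*Step 3: The Leibniz rule.* We adapt the standard identification of derivations with vector fields. With $t$ and $\chi$ as above, define the real-linear functionals

$$\ell_l(v)=b_{lj}(N_lu_l^v)(a_{jl}t)-i\pi_{jl}v'(t)/a_{jl}.$$

Then $\Sigma(t)=\sum_l\ell_l(v_l)\prod_{k\ne l}v_k(t)$. Moving a smooth complex factor $h$ from the $l$th argument to the $k$th does not change $\Sigma$. Taking the other arguments equal to $\chi$, we obtain

$$\tilde v(t)\big[\ell_l(hv)-h(t)\ell_l(v)\big]=v(t)\big[\ell_k(h\tilde v)-h(t)\ell_k(\tilde v)\big]. \tag{16}$$

Take $\tilde v=\chi$, and put $\chi_1(\tau)=(\tau-t)\chi(\tau)$. There are three consequences.

- If $v(t)=0$, then $\ell_l(hv)=h(t)\ell_l(v)$. Since $\chi v=\chi_1\cdot v/(\tau-t)$, this gives $\ell_l(v)=\ell_l(\chi v)=v'(t)\ell_l(\chi_1)$.
- The choice $v=\chi$, $h=\tau-t$ shows that $C_j(t):=\ell_l(\chi_1)$ does not depend on $l$.
- Put $\delta_l=\ell_l(i\chi)-i\ell_l(\chi)$ and take $h=i$. The choices $v=\chi$ and $v=i\chi$ give $\delta_l=\delta_k$ and $-i\delta_l=i\delta_k$. Hence $\delta_l=0$.

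Therefore $\ell_l(v)=\ell_l(\chi)v(t)+C_j(t)v'(t)$ for all $v$.

For each $l$, apply this with some $j$ such that $b_{lj}\ne0$, and use Hermitian symmetry. We obtain $L_2>0$ and functions $c_l^0,c_l^1$ such that

$$N_lu(\tau)=c_l^0(\tau)\hat u(\tau)+c_l^1(\tau)\hat u'(\tau),\qquad|\tau|>L_2, \tag{17}$$

for all real $u$ with $\hat u\in C_c^\infty(\{|\tau|>L_2\})$. They satisfy

$$c_l^0(-\tau)=\overline{c_l^0(\tau)},\qquad c_l^1(-\tau)=-\overline{c_l^1(\tau)}. \tag{18}$$

Comparing the coefficients of $v'(t)$ gives, for *all* $j,l$ and all large $t$,

$$b_{lj}\,c_l^1(a_{jl}t)-i\pi_{jl}=a_{jl}C_j(t). \tag{19}$$

*Step 4: Symmetry of second derivatives.* Fix $l$ and drop this index. Freeze $\alpha$ at its value at $\boldsymbol p$, and set $F=\alpha\cdot T$. By (14), the derivative of $m$ with frozen weights is

$$\dot m[u](\tau)=D^2F(p)[u,Y_\tau]-DF(p)[(e^{i\tau x}u)']. \tag{20}$$

It differs from $Nu$ by an element of $W'$, the complex span of the components of $\widehat{\xi p}$ on $\{|\tau|>L_2\}$. Thus

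$$\dot m[u]-c^0\hat u-c^1\hat u'\in W'. \tag{21}$$

We need (21) for every $u\in\mathcal E$ whose transform has compact support in $\{|\tau|>L_2\}$, even if $\hat u$ is not smooth. Let $u_\delta(x)=u(x)\omega(\delta x)$, where $\omega$ is a real band-limited Schwartz function with $\omega(0)=1$. For small $\delta$, (21) applies to $u_\delta$. The $u_\delta$ are bounded in $\mathcal E$, and $u_\delta,\hat u_\delta,\hat u_\delta'$ converge pointwise to $u,\hat u,\hat u'$.

By (4) and dominated convergence, the last term of (20) converges, and $DF(q)[u_\delta]\to DF(q)[u]$ for each $q\in\mathcal P$. For a fixed real direction $Y$,

$$D^2F(p)[u_\delta,Y]=\epsilon^{-1}\big(DF(p+\epsilon Y)-DF(p)\big)[u_\delta]+O(\epsilon).$$

The error is uniform in $\delta$, because continuity bounds $D^3F$ near $p$ by a product of norms. Hence the first term of (20) converges too. The finite-dimensional space $W'$ is closed under pointwise limits, so (21) holds for $u$. It extends to complex $u$ by linearity.

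Now $\hat Y_{t'}(\tau)=i\tau\hat p(\tau+t')$, so (21) applies to $Y_{t'}$ for large $|t'|$. Since $D^2F$ is symmetric, (20) gives

$$\dot m[Y_{t'}](t)-\dot m[Y_t](t')=i(t-t')\,m(t+t'). \tag{22}$$

Put $P(t)=tc^0(t)+c^1(t)$ and $Q(t)=tc^1(t)$. By (21) and (22), the kernel

$$\begin{aligned}R(t,t')={}&[P(t)-P(t')]\,\hat p(t+t')+[Q(t)-Q(t')]\,\hat p'(t+t')\\&-(t-t')\,m(t+t')\end{aligned} \tag{23}$$

has rank at most $2\dim W'$ on the set where $|t|$ and $|t'|$ are large. It also vanishes when $|t+t'|$ exceeds a constant, because $\hat p$ and $m$ have compact support. Nonzero functions with disjoint supports are linearly independent. Hence $R(t,t')=0$ as soon as $|t|$ and $|t'|$ are large enough.

Take $t$ large and positive, and $t+t'\in J_0$. Then

$$P(t)-P(t')=(t-t')\,(m/\hat p)(t+t').$$

Since $m$ is continuous, $P$ is continuous near $\pm\infty$. Applying $(\partial_t-\partial_{t'})^2$ in the sense of distributions gives $P''(t)=P''(t')$. So $P''$ equals a single constant near both $+\infty$ and $-\infty$. On $J_1$ we have $\hat p'=\hat p$, and the same argument applies to $P+Q$. Thus, near $\pm\infty$,

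$$P(t)=P_2t^2+P_1^\pm t+P_0^\pm,\qquad Q(t)=Q_2t^2+Q_1^\pm t+Q_0^\pm.$$

By (18), $P(-t)=-\overline{P(t)}$ and $Q(-t)=\overline{Q(t)}$. Hence there are real $\lambda,\mu,\theta,\kappa$ with

$$P_2=i\lambda,\quad P_1^++P_1^-=2\mu,\quad Q_2=\theta,\quad Q_1^++Q_1^-=-2i\kappa,\quad \operatorname{Im}Q_1^\pm=-\kappa.$$

For any fixed $\tau$, the coefficient of $t$ in the identity $R(t,\tau-t)=0$ gives

$$m(\tau)=(\mu+i\lambda\tau)\hat p(\tau)+(\theta\tau-i\kappa)\hat p'(\tau). \tag{24}$$

Moreover, as $|t|\to\infty$,

$$c^1(t)=\theta t+O(1),\qquad \operatorname{Im}c^1(t)\to-\kappa. \tag{25}$$

*Step 5: Comparison of the channels.* Divide (19) by $a_{jl}t$ and use (25). We find that $\theta_lb_{lj}$ does not depend on $l$. The rows of $\boldsymbol B$ are independent and $n\ge2$, so every $\theta_l$ is zero. Then (24) is the Fourier transform of the first line of (9), multiplied by $p_l$.

The imaginary part of (19) gives numbers $\kappa_j'$ such that

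$$b_{lj}\kappa_l+\pi_{jl}=\kappa_j'a_{jl}. \tag{26}$$

This says that the quadratic form

$$\Pi(\boldsymbol y)+\tfrac12\sum_l\kappa_ly_l^2-\tfrac12\sum_j\kappa_j'(\boldsymbol A\boldsymbol y)_j^2$$

has zero derivative along every column of $\boldsymbol B$. It is therefore zero. Since $\Pi\in\mathcal V$, we get $\Pi=0$.

Now approximate an arbitrary $\boldsymbol p\in\mathcal O$ by special densities. By continuity, $\Pi=0$. For each $\tau$, the values $m_l(\tau)$, $\hat p_l(\tau)$ and $\hat p_l'(\tau)$ converge. The functions $1,x,\psi_{p_l}$ are linearly independent, since $\psi_{p_l}$ is bounded and nonconstant. Hence the coefficients in (24) converge, and both (26) and the first line of (9) hold in the limit.

Finally, put $\mu_j'=\sum_lb_{lj}\mu_l$. Substitution in (7) gives the second line of (9), and (26) gives (10).

The next lemma is needed because the densities $r_j$ cannot be chosen freely.

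*Lemma 3:* If $\mathcal U$ is open and dense in $\mathcal P$, then $\{\boldsymbol p:r_j\in\mathcal U\}$ is open and dense in $\mathcal P^n$. ■

*Proof of Lemma 3:* Convolution is continuous and dilations are homeomorphisms. By induction on $n$, it suffices to show that the closure of $\mathcal U_1*\mathcal U_2$ has an interior point whenever $\mathcal U_1,\mathcal U_2\subset\mathcal P$ are open and nonempty.

Choose a band-limited $q\in\mathcal U_2$, and $k$ such that $\mathcal U_2$ contains a $\|\cdot\|_k$-ball around $q$ in the hyperplane of unit integral. With $M=k+2$, define

$$\hat q_1(t)=\hat q(t)+(\epsilon t^2+i\epsilon't)(1+t^2)^{-M-1}.$$

The added term is the transform of a real $C^{k+1}$ function with zero integral and exponentially decaying derivatives. For small $\epsilon,\epsilon'$, all sufficiently fine mollifications of $q_1$ lie in $\mathcal U_2$. So $\mathcal U_1*q_1$ lies in the closure of $\mathcal U_1*\mathcal U_2$.

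The pairs $(\epsilon,\epsilon')$ for which $\hat q_1$ has a real zero lie on a $C^1$ curve parametrized by $t\neq0$. We can thus choose $\epsilon\ne0$ and $\hat q_1$ without zeros. Then $(1+t^2)^M\hat q_1=\epsilon+\hat w$, where $w$ belongs to the convolution Banach algebra $\mathcal L$ of measurable functions with $\|w\|_0<\infty$.

Wiener's lemma holds in $\mathcal L$ with a unit adjoined. Indeed, $\|u^{*N}\|_0\le N^{\nu+1}\|u\|_0\|u\|_{L^1}^{N-1}$, so each character of $\mathcal L$ extends to $L^1$ and is a Fourier evaluation. Hence $1/(\epsilon+\hat w)=1/\epsilon+\hat w_1$ with $w_1\in\mathcal L$. Convolution by $q_1$ is therefore an automorphism of $\mathcal E$ that preserves integrals, and $\mathcal U_1*q_1$ is open.

*Proof of Theorem 2:* A bounded, integer-valued, semicontinuous function is locally constant on an open dense set. With Lemma 3, this gives an open dense set $\mathcal G$ of points $\boldsymbol p$ such that:

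- the dimension of the space of unbiased weights is constant near $\boldsymbol p$;
- the ranks of $DT_l$ and $D(T_l,H)$ are constant near $p_l$, for all $l$;
- the rank of $DS_j$ is constant near $r_j$, for all $j$.

Fix $\boldsymbol p\in\mathcal G$. The unbiased weights solve the linear equations (13), whose coefficients are smooth in $\boldsymbol p$. A maximal independent subfamily of these equations still defines the solution space near $\boldsymbol p$. By Cramer's rule, any unbiased weights at $\boldsymbol p$ extend to a smooth unbiased family. So Theorem 1 applies to them.

From each $T_l$ and $S_j$, retain a maximal sublist with independent differentials at $p_l$ or $r_j$, including the $K$ moments. Nearby, the differentials of the omitted components are combinations of the retained ones.

Suppose that some $\psi_{p_l}$ lies in the span of the components of $\xi_l$. By constancy of the ranks, $DH$ is then a combination of the retained differentials throughout a neighborhood of $p_l$. The implicit function theorem holds for finitely many unknowns with parameters in a locally convex space [8]. It completes the retained components to a local chart, in which $H$ does not depend on the remaining coordinates. This is (a).

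Suppose now that no $\psi_{p_l}$ lies in this span. Form a reduced record from the retained components other than moments, together with the expectations of the monomials in $\boldsymbol y$ of degrees $1,\dots,K$. We claim that its components have independent differentials at $\boldsymbol\eta=0$.

Take a linear dependence among them. Split its polynomial part into powers of the $y_l$, powers of the $z_j$, and an element $\Pi$ of $\mathcal V$. This gives unbiased weights. In (9), every $\lambda_l$ must vanish, because $1$ and $x$ lie in the span of the components of $\xi_l$. By independence within each sublist, only the first two moments can have nonzero weights. Finally, $\Pi=0$ and (10) show that the polynomial part is zero. This proves the claim.

There is thus a finite-dimensional subspace of $C_c^\infty(\mathbb R)^n$ on which the reduced record is a submersion at $0$. The same holds on every larger finite-dimensional subspace. Near $0$, the level set is a connected manifold whose codimension does not depend on the subspace. Along smooth paths in it, all retained components are constant, and hence so are the omitted ones. With Lemma 1, this is (b).

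*Proof of Corollary 1:* The set $\mathcal U_l$ where $H$ is locally a function of $T_l$ is open. If no $\mathcal U_l$ were dense, some nonempty open subset of $\mathcal G$ would have $p_l\notin\mathcal U_l$ for all $l$. On this subset (b) holds, so the record does not certify separation there.

*Proof of Corollary 2:* Replace each Rényi entropy by the equivalent statistic $\int p^a$, $a\ne1$. If (a) held, then on an open set $\psi_p$ would be a combination of fixed functions $G_i'$ and of the functions $(p^{a-1})'$. After shrinking the set and dropping terms, these functions are linearly independent.

At a given $p$, they are then independent on some bounded interval. So the coefficients do not change when $p$ is slightly modified on a compact set outside this interval. Integrating from a point of the interval, we see that $\log p(x)-\sum_ac_ap(x)^{a-1}$ does not change either. Thus $\log u-\sum_ac_au^{a-1}$ is constant on an interval of values of $u$, which is impossible.

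*Proof of Lemma 2:* When the other sources are fixed, $y_l$ is an increasing function of $s_l$ with derivative $\sum_j\gamma_{jl}(1+\eta_j'(x_j))$. Conditioning reduces entropy, and $\sum_j\gamma_{jl}=1$. Hence

$$\begin{aligned}H(y_l)&\ge H(s_l)+E\Big[\log\sum_j\gamma_{jl}\big(1+\eta_j'(x_j)\big)\Big]\\&\ge H(s_l)+\sum_j\gamma_{jl}E\big[\log\big(1+\eta_j'(x_j)\big)\big]\\&=H(s_l)+\sum_j\gamma_{jl}\big[H(z_j)-H(x_j)\big].\end{aligned}$$

Equality requires $\eta_1'(x_1)=\dots=\eta_n'(x_n)$ on all of $\mathbb R^n$. The $\eta_j'$ are then constant, so $\boldsymbol\eta=0$.

*Proof of Theorem 3:* Let $\hat p_l$ be the characteristic function of $s_l$, and put

$$\Delta_l(t)=E\big[(\varphi_l(s_l)+it)e^{its_l}\big].$$

By truncation in one direction and Fourier inversion in the other, (11) is equivalent to the same equation for all $\eta(x)=e^{itx}$. Since $\sum_lb_{lj}a_{jl}=1$, this reads

$$\sum_lb_{lj}\Delta_l(a_{jl}t)\prod_{k\ne l}\hat p_k(a_{jk}t)=0\qquad\text{for all }j\text{ and }t. \tag{27}$$

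1) The functions $\Delta_l$ and $\hat p_l$ are analytic in a strip around the real axis. Near zero, (27) becomes

$$\sum_lb_{lj}\rho_l(a_{jl}t)=0,\qquad \rho_l=\Delta_l/\hat p_l.$$

So the vector of $k$th Taylor coefficients of the $\rho_l$ lies in the kernel of $\boldsymbol\Gamma_k$. These matrices are all regular, including $\boldsymbol\Gamma_0=\boldsymbol B^T$. Hence each $\Delta_l$ vanishes near zero, and therefore on $\mathbb R$.

This says that the distributional derivative of the law of $s_l$ is the product of that law by $\varphi_l$, which is a finite measure. The law thus has a density $p_l$, and $p_l'=\varphi_lp_l\in L^1$. Conversely, this equation gives $\Delta_l=0$, and hence (27).

2) Here $\Delta_l(t)=w_l(-it)^k\hat p_l(t)$. The left side of (27) is $(-it)^k(\boldsymbol\Gamma_k\boldsymbol w)_j\prod_l\hat p_l(a_{jl}t)$, which is zero.
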